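\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\trdeg}{\operatorname{trdeg}}
\newcommand{\En}{\mathcal E}
\newcommand{\Tu}{\mathcal T}
\newcommand{\Sc}{\mathcal D}
\newcommand{\BK}{\mathsf K}
\newcommand{\BI}{\mathsf I}
\newcommand{\ps}{p^{\mathrm s}}
\newcommand{\pd}{p^{\mathrm d}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Almost sure uniqueness for dynamic mass reconstruction\\ from PET listmode data}
\author{Claude}
\date{Autonomous unpublished manuscript}

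\begin{document}
\maketitle

\begin{abstract}
In positron emission tomography (PET), a moving mass distribution can be reconstructed from the detected photon pairs by minimizing a negative log-likelihood plus a kinetic energy. Mauritz, Schmitzer and Wirth proved that the minimizers almost surely form a non-empty compact set. We prove uniqueness for an explicit family of positron range kernels, which includes the standard mollifier and the exponential kernel. Almost surely there is at most one minimizer whose particles avoid the boundary and each come within range of at least five lines of response. If the motion is unconstrained, the reconstruction is therefore almost surely unique once the number of detections exceeds a fixed threshold. In a bounded scanning area, under an explicit condition on the parameters, it is unique except with a probability that is exponentially small in the activity, and this order is sharp. The proof combines functional transcendence with a geometric analysis of least-energy paths through cylinders.
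\end{abstract}

\section{Introduction}
A PET scanner records the photon pairs that result from radioactive decays. Each record consists of a time $t_k$ and two points $a_k,b_k$ on the scanner surface $\partial\Sc$. Unless a photon was scattered, the decay took place close to the \emph{line of response} $L_k$ through $a_k$ and $b_k$. The collection $E=(t_k,a_k,b_k)_{k=1,\ldots,K}$ is called \emph{listmode data}.

If the radioactive material moves, one sees a single line at each of finitely many instants and nothing in between. A penalty on the kinetic energy links these instants and leads to a convex optimization problem \cite{SSW,MSW}. This problem is far from strictly convex: the likelihood depends on finitely many linear functionals, and the kinetic energy is linear in the masses of the particles. It is therefore not clear whether the data determine one reconstruction or many.

\subsection{Contribution of the article}
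Mauritz, Schmitzer and Wirth \cite{MSW} reconstruct a mass distribution $\rho=\mathrm dt\otimes\rho_t$ and its momentum $\eta$ on $[0,T]\times D$ by minimizing
\begin{equation}\label{eq:J}
J^{E,q}(\rho,\eta)=\|A\rho\|-\int\log\Big(\frac{\mathrm dA^q\rho}{\mathrm d\nu}\Big)\dd E+\beta S(\rho,\eta).
\end{equation}
Here $A$ is the forward operator, which blurs $\rho_t$ with a positron range kernel $G$ and accounts for scattered and unscattered detections with probabilities $\ps$ and $\pd$. In $A^q$ the scatter part is multiplied by a debiasing parameter $q$. The reference measure $\nu$ is the product of time and surface measures on $[0,T]\times\partial\Sc\times\partial\Sc$. The Benamou--Brenier energy $S(\rho,\eta)$ equals $\int|\mathrm d\eta/\mathrm d\rho|^2\dd\rho$ if $\rho\ge0$, $\eta\ll\rho$ and $\partial_t\rho+\operatorname{div}\eta=0$, and is infinite otherwise.

By \cite[Thm.\,4.7]{MSW}, the set of minimizers is almost surely non-empty and weakly-* compact. By \cite[Cor.\,4.13]{MSW}, which rests on \cite{BCFR}, some minimizer consists of at most $|E|$ travelling particles. Mauritz and Wirth \cite{MW} later proved $\Gamma$-convergence and consistency as the activity tends to infinity. These results leave open whether the minimizer is unique.

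We address this question in the continuous (unbinned) setting. The kernel is any fixed kernel \emph{of Bessel type} (Definition \ref{def:kernel}). This class contains the standard mollifier and the exponential kernel, and it is uniformly dense among the continuous, compactly supported, radially nonincreasing kernels. The scanner is semialgebraic and positively curved, for instance a ball or an ellipsoid. We prove the following.
\begin{itemize}
\item Call a minimizer \emph{regular} if each of its particles avoids $\partial D$ and is within positron range of $L_k$ at time $t_k$ for at least five $k$. For all parameters and every ground truth, there is almost surely at most one regular minimizer. It consists of at most $|E|$ particles, and these never meet (Theorem \ref{thm:main}).
\item If the particles may move in all of $\R^3$, then almost surely there is exactly one minimizer whenever $|E|\ge K_*$, for a deterministic $K_*$. For the exponential kernel one can take $K_*=5$ (Theorem \ref{thm:free}).
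\item For compact $D$, as in \cite{MSW}, let the ground truth have mass $\lambda$. Under an explicit condition that keeps the reconstruction away from $\partial D$, the probability of more than one minimizer lies between $c\lambda e^{-C\lambda}$ and $Ce^{-c\lambda}$ (Theorem \ref{thm:bounded}). The condition holds for cells that stay away from $\partial D$ if the positron range $R$ is small and $q\ge C/R$ (Corollary \ref{cor:cells}).
\end{itemize}
The only randomness in these statements is that of the photon detections. The operator and the functional are not perturbed. Remark \ref{rem:scope} lists the cases that we do not settle.

The closest result known to us is due to Wang \cite{Wang}, who proved almost sure uniqueness of the nonparametric maximum likelihood estimator for static Gaussian location mixtures. Like Cox \cite{Cox}, he differentiates with respect to the data. He then uses that differentiation multiplies every Gaussian by the same coordinate function of the atom, up to an additive constant. This step is not available here, even for a Gaussian kernel, since each detection sees a particle at a different position.

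Our argument is different. Non-uniqueness forces a linear dependence between optimal paths (Section \ref{sec:paths}). By an inequality of Ax--Schanuel type (Section \ref{sec:trans}), the data, the distances of these paths from the lines, and the kernel values at these distances may be treated as independent variables. This turns the dependence into a multiplicative relation between the forces on paths that are pulled through cylinders. In Section \ref{sec:tubes} we show that no such relation exists, and Section \ref{sec:unique} combines the steps.

\subsection{Preliminaries and notation}
We write $a\lesssim b$ if $a\le Cb$ for a constant $C$, and $a\approx b$ if also $b\lesssim a$. A \emph{Nash function} is a real-analytic semialgebraic function. We use basic semialgebraic geometry \cite[Ch.\,2]{BCR}, in particular the following two facts about real-analytic functions $u_0$ and $u=(u_1,\ldots,u_n)$ on a connected open set.
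\begin{itemize}
\item[(S1)] If $u_0=F(u)$ on an open subset and $F$ is semialgebraic, then $u_0$ is algebraic over $\R(u)$.
\item[(S2)] Let $u_1,\ldots,u_n$ be algebraically independent and let $F$ be a Nash function on a ball. If $F(u)=0$ on a non-empty open set, then $F=0$.
\end{itemize}
For (S1), the graph of $F$ has finitely many pieces, on each of which some polynomial $P(x,y)$ vanishes while $P(x,\cdot)\ne0$. One of these equations then holds identically for $(u,u_0)$. For (S2), the zero set of a nonzero Nash function lies in that of a nonzero polynomial.

We also use that a real-analytic set is a countable union of analytic submanifolds \cite[\S\,2]{BM}. The modified Bessel functions are denoted by $\BI_n$ and $\BK_n$, see \cite{Watson} for their classical properties.

\section{The reconstruction model in terms of particle paths}\label{sec:paths}
In this section we fix the assumptions and describe all minimizers by means of one dual vector. Throughout, $\beta,q,\ps,\pd>0$.

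\subsection{Scanner and positron range}
The scanner $\Sc\subset\R^3$ is compact, convex and semialgebraic, and its boundary is smooth with positive curvature. The scanning area $D$ is either all of $\R^3$, or a compact convex subset of $\Sc$ with non-empty interior and $\dist(D,\partial\Sc)\ge\delta>0$. The kernel $G$ is a radial probability density with \emph{profile} $h(r)=\int_\R G(r,0,s)\dd s$. For the line $L$ through distinct points $a,b\in\partial\Sc$ with unit normals $n_a,n_b$ put
\[
\psi(x,L)=g(L)\,h(\dist(x,L)),\qquad
g(L)=\frac{\pd}{4\pi}\,\frac{|n_a\cdot(b-a)|\,|n_b\cdot(b-a)|}{|a-b|^4}.
\]
The last fraction is the density of the usual measure on oriented lines in the coordinates $(a,b)$. The function $g$ is semialgebraic and lies between two positive constants. With $\psi_k=\psi(\cdot,L_k)$, $\alpha=(\ps+\pd)T$ and $\sigma=q\ps/\mathcal H^2(\partial\Sc)^2$ we have
\begin{equation}\label{eq:J2}
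J^{E,q}(\rho,\eta)=\alpha\rho_0(D)-\sum_{k=1}^K\log\int(\sigma+\psi_k)\dd\rho_{t_k}+\beta S(\rho,\eta),
\end{equation}
where $t\mapsto\rho_t$ is the narrowly continuous representative. For compact $D$ and $G$ supported in $B_{\delta/2}(0)$, this is \eqref{eq:J} by \cite[Lem.\,4.2]{MSW}. In the other cases we take \eqref{eq:J2} as the definition.

The measurement is a Poisson point process whose intensity is finite and absolutely continuous with respect to $\nu$. The intensity $A\rho^\dagger$ of any ground truth $\rho^\dagger=\mathrm dt\otimes\rho_t^\dagger$ is of this kind. Given $|E|=K$, the times and lines then have an absolutely continuous law. We may thus assume that $0<t_1<\dots<t_K<T$ and that the lines are pairwise skew. For $K=0$ the only minimizer is zero, so let $K\ge1$.

\begin{definition}[Kernels of Bessel type]\label{def:kernel}
The kernel $G$ is of Bessel type with range $R\in(0,\infty]$ if the following holds. The profile $h\in C^1([0,\infty))$ vanishes on $[R,\infty)$ and at infinity, $h'(0)=0$, and on $(0,R)$ we have $h'<0$ and
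\[
h=e^{-\kappa z}\big(u_0\,\BK_0(z)+u_1\,\BK_1(z)\big).
\]
Here $\kappa\in\R$, and $z,u_0,u_1$ are Nash functions on $(0,R)$ with $z$ positive and injective.
\end{definition}

\begin{lemma}[Examples]
Let $\tau>0$. After normalization, the following kernels are of Bessel type:
\begin{enumerate}
\item $G(x)=P(R^2-|x|^2)\exp(-\tau/(R^2-|x|^2))$ for $|x|<R<\infty$ and $G(x)=0$ otherwise, where the polynomial $P$ is positive and nondecreasing on $(0,R^2]$;
\item $G(x)=e^{-\tau|x|}$.
\end{enumerate}
The smooth kernels of the first kind are uniformly dense among the continuous, radially nonincreasing probability densities supported in $\overline{B_R(0)}$.
\end{lemma}
\begin{proof}
In the first case $h'<0$ on $(0,R)$, as the radial derivative of $G$ is negative there. Set $z=\tau/(2(R^2-r^2))$ and $Y_n=\int_{-1}^1(1-u^2)^ne^{-2z/(1-u^2)}\dd u$. Then $h$ is a linear combination of the functions $(R^2-r^2)^{n+1/2}Y_n$ with $n\ge0$. The substitution $u=\tanh(s/2)$ gives $Y_{-1}=e^{-z}\BK_0(z)$ and $Y_{-2}=\frac12e^{-z}(\BK_0(z)+\BK_1(z))$. Integrating the derivative of $u(1-u^2)^ne^{-2z/(1-u^2)}$ gives
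\[
(2n+1)Y_n=(2n-4z)Y_{n-1}+4zY_{n-2},
\]
so $h$ has the required form. In the second case $h=2r\BK_1(\tau r)$ and $h'=-2\tau r\BK_0(\tau r)$. For the density statement, write the given kernel as $F(R^2-|x|^2)$, let $P$ be a Bernstein polynomial of $F$, and let $\tau\to0$, using $P(0)=F(0)=0$.
\end{proof}

From now on $G$ is of Bessel type.

\subsection{Contact paths}
A \emph{path} is an element $\gamma\in H^1([0,T];D)$. We put
\[
\En(\gamma)=\int|\dot\gamma|^2\dd t,\qquad c(\gamma)=\alpha+\beta\En(\gamma),\qquad \varphi(\gamma)=\big(\sigma+\psi_k(\gamma(t_k))\big)_{k=1}^K.
\]
A measure $\theta\ge0$ on paths with $\int c\dd\theta<\infty$ \emph{induces} the pair $\rho_t=\int\delta_{\gamma(t)}\dd\theta$, $\eta_t=\int\dot\gamma(t)\delta_{\gamma(t)}\dd\theta$. The next lemma combines the formulation on path measures \cite{DT,MSW} with Lindsay's duality for mixture likelihoods \cite{Lindsay}.

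\begin{lemma}[Description of all minimizers]\label{lem:dual}
The functional $J^{E,q}$ has a minimizer, and there is $w\in(0,\infty)^K$ with $c(\gamma)\ge w\cdot\varphi(\gamma)$ for all paths and with the following property. Call $\gamma$ a contact path if equality holds. Then the minimizers are exactly the pairs induced by measures $\theta$ that are concentrated on contact paths and satisfy $\int\varphi_k\dd\theta=1/w_k$ for all $k$.
\end{lemma}
\begin{proof}
An induced pair satisfies $S\le\int\En\dd\theta$ by Jensen's inequality. By the superposition principle \cite[Thm.\,8.2.1]{AGS}, every pair with $S<\infty$ is induced by some $\theta$ for which equality holds. So the minimizers of $J^{E,q}$ are the pairs induced by the minimizers of $\bar J(\theta)=\int c\dd\theta-\sum_k\log\int\varphi_k\dd\theta$.

Let $X\subset\R^K$ be the bounded set of all vectors $\varphi(\gamma)/c(\gamma)$. Every limit of a sequence in $X$ is componentwise dominated by a point of $X$. Indeed, if the energies are unbounded, the limit is zero. If the paths are bounded in $H^1$, take a weak limit. Otherwise $D=\R^3$ and a subsequence escapes to infinity with bounded energy. It can stay at bounded distance from at most one line, and we take a constant path on that line (any constant path if there is none).

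Let $x^*$ maximize $\sum_k\log x_k$ over the convex hull of $\overline X$, and put $w_k=1/(Kx^*_k)$. The optimality condition gives $w\cdot x\le1$ on $X$, that is, $c\ge w\cdot\varphi$. From $-\log y\ge1+\log w_k-w_ky$ we obtain
\[
\bar J(\theta)\ge K+\sum_k\log w_k+\int(c-w\cdot\varphi)\dd\theta\ge K+\sum_k\log w_k,
\]
with equality throughout exactly for the measures in the statement. By domination and maximality, $x^*$ is a finite convex combination $\sum_js_j\varphi(\gamma^j)/c(\gamma^j)$. The measure $\theta=K\sum_js_j\delta_{\gamma^j}/c(\gamma^j)$ achieves equality.
\end{proof}

\begin{definition}[Regularity]
A path $\gamma$ is regular if it stays in the interior of $D$ and $\dist(\gamma(t_k),L_k)<R$ for at least five $k$. A minimizer is regular if it is induced by a measure as in Lemma \ref{lem:dual} that is concentrated on regular paths.
\end{definition}

A \emph{polygon} is a continuous curve that is affine on each $[t_k,t_{k+1}]$ and constant before $t_1$ and after $t_K$. Its \emph{forces} are $f_k=\dot\gamma(t_k-)-\dot\gamma(t_k+)$. They sum to zero. We say that there is a \emph{kink} at $k$ if $f_k\ne0$.

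\begin{lemma}[Properties of contact paths]\label{lem:contact}
Let $\bar\psi=h(0)\sup g$ and $\Lambda=1+\bar\psi/\sigma$. Every contact path $\gamma$ is a polygon, and for all $x\in D$ we have
\begin{equation}\label{eq:bounds}
\max_kw_k\le\frac{\alpha\Lambda}{\sigma K},\qquad
\beta\En(\gamma)\le\frac{\alpha\bar\psi}{\sigma},\qquad
\sum_k\psi_k(x)\le\Lambda\sum_k\psi_k(\gamma(t_k)).
\end{equation}
A contact path in the interior of $D$ satisfies
\begin{equation}\label{eq:EL}
2\beta f_k=w_k\nabla\psi_k(\gamma(t_k)),\qquad k=1,\ldots,K,
\end{equation}
and it is regular if $\sum_k\psi_k(x)>4\Lambda\bar\psi$ for some $x\in D$. Two distinct contact paths in the interior never meet.
\end{lemma}
\begin{proof}
Contact paths minimize $c-w\cdot\varphi$. Hence they are polygons, and \eqref{eq:EL} is their Euler--Lagrange equation. Since $\sigma\le\varphi_k\le\Lambda\sigma$, we have $w_k\le\Lambda w_l$ for all $k,l$. Comparing $\gamma$ with the constant path at $x$ gives
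\[
0\le\sum_kw_k\psi_k(x)\le\alpha-\sigma\sum_kw_k=\sum_kw_k\psi_k(\gamma(t_k))-\beta\En(\gamma).
\]
These facts imply \eqref{eq:bounds}, whose last inequality gives the criterion for regularity.

The final claim follows from the exchange argument of Aubry--Mather theory \cite{Mather}. Suppose $\gamma$ and $\gamma'$ meet at time $t$, and exchange their parts after $t$. The values of $c-w\cdot\varphi$ on the two new paths sum to zero, so both are contact paths. By \eqref{eq:EL}, a contact path in the interior is determined by its initial point, and also by its final point. Hence $\gamma=\gamma'$.
\end{proof}

\section{Transcendence of the kernel profile}\label{sec:trans}
We need to know that $h$ and $h'$ satisfy no unexpected algebraic relations. Statements of this type go back to Ax \cite{Ax}. A general version for flat connections is proved in \cite[Thm.\,A]{BCFN}, and it is specialized to Bessel equations in \cite{BKKP}. We claim no novelty for the method of this section, which is that of \cite{Ax,BCFN}, but we prove the precise form that we need.

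The matrix
\[
\Psi(z)=\begin{pmatrix}\BK_0(z)&\BI_0(z)\\ \BK_1(z)&-\BI_1(z)\end{pmatrix}
\quad\text{satisfies}\quad
\Psi'=H\Psi,\quad H(z)=-\begin{pmatrix}0&1\\1&1/z\end{pmatrix},\quad\det\Psi=-\frac1z.
\]
Continuation along a loop with winding number $n$ around $0$ turns $\Psi$ into $\Psi(\mathrm{Id}+n\mathsf N)$, where $\mathsf N=\left(\begin{smallmatrix}0&0\\-2\pi i&0\end{smallmatrix}\right)$.

\begin{lemma}[Rigidity of the Bessel system]\label{lem:bessel}\hfill
\begin{enumerate}
\item[(a)] For $v\in\C^2\setminus\{0\}$, the ratio of the entries of $\Psi v$ is not an algebraic function.
\item[(b)] Let $\chi$ be a positive, nonconstant, analytic and algebraic function on an interval in $(0,\infty)$, and let $Q\in GL_2(\C)$. If $W(z)=\Psi(z)Q\Psi(\chi(z))^{-1}$ has algebraic entries, then $\chi(z)=z$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) If $v_1\ne0$, the vectors $(\mathrm{Id}+n\mathsf N)v$ are pairwise non-proportional, so the ratio has infinitely many branches. If $v_1=0$, the ratio $-\BI_1/\BI_0$ has infinitely many poles.

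(b) Regard $z,\chi,W$ as meromorphic functions on a compact Riemann surface. Continue the identity defining $W$ along a loop that runs towards a point $o$, circles it once, and returns the same way. As $W$ is single-valued, we get $(\ord_oz)\,\mathsf NQ=(\ord_o\chi)\,Q\mathsf N$. Both $\mathsf NQ$ and $Q\mathsf N$ are nonzero. Hence $\ord_o\chi=s\ord_oz$ for all $o$, with a fixed rational $s\ne0$, and so $\chi=Cz^s$ with $C>0$. Now $W$ extends to $(0,\infty)$, where $W$ and $W^{-1}$ grow at most polynomially. Since $\log\|\Psi(x)\|=x+O(1+|\log x|)$ on $(0,\infty)$, we obtain $z=Cz^s+O(\log z)$ as $z\to\infty$. Thus $C=s=1$.
\end{proof}

\begin{proposition}[Transcendence inequality]\label{prop:AS}
Let $U\subset\R^d$ be open and connected, with coordinates $\xi$. Let $\varrho_1,\ldots,\varrho_N:U\to(0,R)$ be pairwise distinct, nonconstant analytic functions. Then
\[
\trdeg_\C\C\big(\xi,\varrho_i,h(\varrho_i),h'(\varrho_i):i=1,\ldots,N\big)\ge d+2N.
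\]
\end{proposition}
\begin{proof}
\emph{Step 1: reduction to Bessel functions.} Put $\Phi(z)=e^{-\kappa z}\Psi(z)$, so that $\Phi'=H_\kappa\Phi$ with $H_\kappa=H-\kappa\,\mathrm{Id}$. Let $e_1=(1,0)^T$, and consider the row vectors $u=(u_0,u_1)$ and $\tilde u=u'+z'uH_\kappa(z)$. Then $h=u\Phi(z)e_1$ and $h'=\tilde u\Phi(z)e_1$. Suppose $\tilde u$ were proportional to $u$ on an interval. Every function $u\Phi(z)v$ would then solve the same linear first order equation there, so one with $v\ne0$ would vanish identically. This contradicts Lemma \ref{lem:bessel}(a).

Write $z_i=z(\varrho_i)$ and $\Phi_i=\Phi(z_i)$. The $z_i$ are pairwise distinct and nonconstant. By the above, the field in the statement has the same algebraic closure as $\F_0=\C(\xi,z_i,\Phi_ie_1:i\le N)$.

\emph{Step 2: a Lie algebra.} Let $\F$ be the fraction field of the complex-valued analytic functions on $U$. Recall that an element of $\F$ is algebraic over a subfield if it is annihilated by every derivation that annihilates the subfield. For a $\C$-derivation $X$ of $\F$ define $\omega(X)\in\mathfrak{gl}_2(\F)^N$ by
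\[
X\Phi_i=(Xz_i)H_\kappa(z_i)\Phi_i+\Phi_i\,\omega_i(X).
\]
The map $\omega$ is $\F$-linear and vanishes on the partial derivatives $\partial_1,\ldots,\partial_d$. Applying a second derivation and antisymmetrizing gives
\begin{equation}\label{eq:MC}
\omega([X,Y])=X\omega(Y)-Y\omega(X)+[\omega(X),\omega(Y)].
\end{equation}
Taking $X=\partial_l$ shows that the image of $\omega$ is stable under all $\partial_l$. The derivatives of its reduced row echelon basis vanish at all pivots and are therefore zero. So the image equals $\mathfrak h\otimes\F$ for a subspace $\mathfrak h\subset\mathfrak{gl}_2(\C)^N$, which is a Lie algebra by \eqref{eq:MC}. Let $\mathfrak h_0\subset\mathfrak{sl}_2(\C)^N$ consist of the trace-free parts of its elements.

\emph{Step 3: $\mathfrak h_0$ projects onto each factor.} Otherwise its $i$th projection is solvable and has a common eigenvector $v$. Every $X$ with $Xz_i=0$ then maps $\Phi_iv$ to a multiple of itself. So the ratio of the entries of $\Phi_iv$ is algebraic over $\C(z_i)$, contradicting Lemma \ref{lem:bessel}(a).

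\emph{Step 4: $\mathfrak h_0$ projects onto each pair of factors.} Suppose this fails for $i\ne j$. By Goursat's lemma the projection is the graph of an automorphism of $\mathfrak{sl}_2(\C)$. Thus there is $Q\in GL_2(\C)$ such that $\omega_i(X)-Q\omega_j(X)Q^{-1}$ is scalar for all $X$. The matrix $W=\Psi(z_i)Q\Psi(z_j)^{-1}$ then satisfies
\[
XW=(Xz_i)H(z_i)W-(Xz_j)WH(z_j)+s(X)W
\]
with a scalar $s(X)$. If $Xz_i=Xz_j=0$, then $s(X)=0$ because $\det W\in\C(z_i,z_j)$. So $W$ is algebraic over $\C(z_i,z_j)$.

If $z_i,z_j$ are algebraically independent, choose $X$ with $Xz_i=1$ and $Xz_j=0$. The ratio $y$ of the entries of a suitable column of $W$ is an algebraic function of $(z_i,z_j)$ with $\partial y/\partial z_i=y^2-y/z_i-1$. Fixing a generic value of $z_j$ gives an algebraic solution of this Riccati equation. Its solutions are the ratios in Lemma \ref{lem:bessel}(a), a contradiction. Hence locally $z_j=\chi(z_i)$ with $\chi$ algebraic. Lemma \ref{lem:bessel}(b) gives $z_i=z_j$, again a contradiction.

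\emph{Step 5: conclusion.} Fix $i$. For each $j\ne i$, the ideal of $\mathfrak h_0$ with vanishing $j$th component projects onto the $i$th factor. Since $\mathfrak{sl}_2$ is perfect, the iterated bracket of these ideals is the $i$th factor. Therefore $\mathfrak h_0=\mathfrak{sl}_2(\C)^N$, and $\mathfrak h\supset[\mathfrak h,\mathfrak h]=\mathfrak{sl}_2(\C)^N$. It follows that
\[
X\mapsto\Big(X\xi,\ \big(X(\Phi_ie_1)-(Xz_i)H_\kappa(z_i)\Phi_ie_1\big)_{i\le N}\Big)\in\F^{d+2N}
\]
is onto, where $X\xi$ is adjusted by adding multiples of the $\partial_l$. This map depends only on the restriction of $X$ to $\F_0$, and the $\C$-derivations $\F_0\to\F$ form a space of dimension $\trdeg_\C\F_0$.
\end{proof}

\section{Paths of least energy through tubes}\label{sec:tubes}
This section is purely geometric and involves neither $G$ nor $D$. Let $\Xi$ be the set of all $\xi=(t_k,L_k)_{k=1}^K$ with real times $t_1<\dots<t_K$ and pairwise non-parallel lines. It is a semialgebraic manifold of dimension $5K$. It is connected, since parallelism has codimension two.

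\subsection{Basic properties}
A \emph{tube system} $\Tu=(I,r)$ consists of a set $I\subset\{1,\ldots,K\}$ with $|I|\ge2$ and radii $r\in(0,\infty)^I$. A curve $\gamma:\R\to\R^3$ is \emph{optimal} if it minimizes $\En$ subject to $\dist(\gamma(t_k),L_k)\le r_k$ for all $k\in I$.

\begin{lemma}[Optimal curves]\label{lem:tube}
Optimal curves exist. They are exactly the admissible polygons such that at every kink we have $k\in I$ and $\dist(\gamma(t_k),L_k)=r_k$, and $f_k$ points from $\gamma(t_k)$ towards its nearest point on $L_k$.

The forces are the same for all optimal curves, and they are continuous semialgebraic functions of $(\xi,r)$. If some force is nonzero, the optimal curve $\gamma_\Tu$ is unique. Where all $f_k$ with $k\in I$ are nonzero, its vertices are Nash functions of $(\xi,r)$, and $\partial\En(\gamma_\Tu)/\partial r_k=-2|f_k|$.
\end{lemma}
\begin{proof}
It suffices to minimize over polygons, with vertices $x_k=\gamma(t_k)$. A bound on the energy and two non-parallel tubes confine all vertices to a bounded set, locally uniformly in $(\xi,r)$. This gives existence. The problem is convex, Slater's condition holds, and $\partial\En/\partial x_k=2f_k$. The stated characterization is thus the Karush--Kuhn--Tucker condition for the Lagrangian
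\[
\En+\sum_{k\in I}\mu_k\big(\dist(x_k,L_k)^2-r_k^2\big),\qquad\mu_k=|f_k|/r_k.
\]
By strict convexity $\dot\gamma$ is unique, and so are the forces. They are continuous because the characterization passes to limits, and semialgebraic by the Tarski--Seidenberg theorem.

A nonzero force $f_k$ determines $x_k$ up to a translation along $L_k$. If one force is nonzero, then at least two are, so the curve is unique. If all $\mu_k$ are positive, the Hessian of the Lagrangian is positive definite, again because two lines are non-parallel. The constraint gradients are linearly independent. The implicit function theorem gives analyticity, and the derivative of the optimal value in $r_k$ is $-2\mu_kr_k$.
\end{proof}

Let $\Omega_\Tu\subset\Xi$ be the open set on which $f_k\ne0$ for all $k\in I$. There we call the line $\gamma_\Tu(t_k)+\R f_k$ the \emph{axis} at $k$. It meets $L_k$ perpendicularly. The characterization in Lemma \ref{lem:tube} has three consequences on $\Omega_\Tu$.
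\begin{itemize}
\item[(T1)] Rotating $L_k$ about the axis at $k$ does not change $\gamma_\Tu$.
\item[(T2)] Any small displacement of the kinks of $\gamma_\Tu$ is realized by a small change of the lines: let the new $L_k$ pass through $x_k+r_kf_k/|f_k|$ perpendicularly to $f_k$. If $x_k$ and $f_k$ are unchanged, $L_k$ can be kept.
\item[(T3)] After any time $t$, the curve $\gamma_\Tu$ is the least-energy continuation from the point $x=\gamma_\Tu(t)$ through the later tubes. For any $(t,x)$, this continuation is unique and is characterized by the same conditions at the later kinks. It depends continuously on $(t,x)$ as long as the later tubes stay the same. The analogous statement holds before $t$.
\end{itemize}
We also need an elementary observation.
\begin{itemize}
\item[(T4)] Let a line be rotated about an axis that meets it perpendicularly. If its distance from a point $y$ stays constant for small angles, then $y$ lies on the axis.
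\end{itemize}
Indeed, if $o$ is the intersection point and $v$ the unit direction of the line, the squared distance is $|y-o|^2-((y-o)\cdot v)^2$.

\subsection{Independence of the forces}
We first show that the position at a single time, as a function of the data, determines the tube system.

\begin{lemma}[Identifiability]\label{lem:ident}
Let $\Tu=(I,r)$ and $\Tu'=(I',r')$ satisfy $|I|,|I'|\ge3$, and let $k\notin I\cup I'$. If $\gamma_\Tu(t_k)=\gamma_{\Tu'}(t_k)$ on a non-empty open set $U\subset\Omega_\Tu\cap\Omega_{\Tu'}$, then $\Tu=\Tu'$.
\end{lemma}
\begin{proof}
Neither curve depends on $t_k$, so they agree near $t_k$, and hence up to the neighbouring times of $I\cup I'$. By induction and time reversal it suffices to prove the following. If $n\in I\cup I'$ and the curves agree just before $t_n$ for all $\xi\in U$, then $n\in I\cap I'$, $r_n=r_n'$, and the curves agree just after $t_n$.

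Let $x$ be their common position at $t_n$. Its distance from $L_n$ is constant on $U$, so $x$ is not independent of $L_n$. Thus $n\in I\cap I'$ and $r_n=r'_n$. Let $v^-$ be the common incoming velocity and let $v,v'$ be the outgoing ones. The forces $v^--v$ and $v^--v'$ are positive multiples of each other. Suppose that $v\ne v'$ at some $\xi\in U$.

\emph{Case 1: $n\ne\min I$.} Use (T2) to move the preceding kink of $\gamma_\Tu$. This leaves $x$ and all lines after $n$ unchanged. By (T3), $v$ and $v'$ are unchanged as well. But $v^-$ ranges over an open set and has to stay on the line through $v$ and $v'$, a contradiction.

\emph{Case 2: $n=\min I$.} Then $v^-=0$. Let $m$ be the second element of $I$, and let $v^+$ be the velocity of $\gamma_\Tu$ after $t_m$. Moving the third kink by (T2) and then rotating $L_m$ by (T1), we may assume that neither $v^+$ nor $L_m$ is parallel to $v$.

Now fix all data except $(t_n,L_n)$. For $(t,y)$ near $(t_n,x)$, let $V(t,y)$ and $V'(t,y)$ be the initial velocities of the least-energy continuations through the tubes of $\Tu$ and $\Tu'$ with index greater than $n$. Consider the curve that rests at $y$ until time $t$ and then follows the first continuation. By Lemma \ref{lem:tube}, it equals $\gamma_\Tu$ for a suitable nearby choice of $(t_n,L_n)$. Hence $V'=\mu V$ with a continuous function $\mu>0$, and $\mu\ne1$ near $(t_n,x)$.

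Each of the two fields is constant along its own straight trajectories. Starting at $(t_n,x)$, follow $V$ for a short time $s$ and then $V'$ for the time $-s/\mu$, where $\mu$ is evaluated at the turning point. We arrive at $(t_n+s(1-1/\mu),x)$, and the common direction of the fields has not changed. So $V(t,x)$ is parallel to $v$ for all $t$ near $t_n$.

For these starting times, the kink of $\gamma_\Tu$ at $m$ lies on the line $x+\R v$ and on the boundary of the tube around $L_m$. This intersection has at most two points, so by continuity the kink does not move. Then the direction of $f_m$ is fixed, and so is $v^+$ by (T3). However,
\[
f_m=\frac{t_m-t_n}{t_m-t}\,v-v^+
\]
does change its direction with $t$, since $v$ and $v^+$ are linearly independent. This is a contradiction.
\end{proof}

\begin{proposition}[Independence of forces]\label{prop:forces}
Let $\Tu_j=(I_j,r^j)$, $j=1,\ldots,n$, be pairwise distinct tube systems with $|I_j|\ge5$ and forces $f^j_k$, where $n\ge1$. Let $s^j_k$, $k\in I_j$, be nonzero real numbers. Then
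\[
F=\sum_{j=1}^n\sum_{k\in I_j}s^j_k\log|f^j_k|
\]
is not constant on any non-empty open subset of $\bigcap_j\Omega_{\Tu_j}$.
\end{proposition}
\begin{proof}
Otherwise, by analyticity, $F$ is constant on a connected component $\Omega$ of $\bigcap_j\Omega_{\Tu_j}$. If all lines pass close to one point, all forces vanish. So the complement of $\Omega$ has interior points, and the semialgebraic set $\partial\Omega$ disconnects $\Xi$. It therefore contains an analytic hypersurface $\Sigma$ on which the set $\mathcal V=\{(j,k):k\in I_j,\ f^j_k=0\}$ is constant. This set is non-empty. If it had only one element, $F$ would be unbounded near $\Sigma$. Hence $|\mathcal V|\ge2$. We show that this is impossible.

\emph{Step 1: equations for $\Sigma$.} Passing to the limit from $\Omega$, we find at every point of $\Sigma$ an optimal curve for $\Tu_j$ with $\dist(\gamma(t_k),L_k)=r^j_k$ for all $k\in I_j$. If all its forces vanish, this curve is a single point of $\R^3$. The data $\xi$ that admit such a point form a set of dimension at most $3+5K-|I_j|\le5K-2$, which cannot contain $\Sigma$.

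Thus $\tilde I_j=\{k\in I_j:(j,k)\notin\mathcal V\}$ has at least two elements. Let $\tilde\gamma_j$ be the optimal curve for the restriction of $\Tu_j$ to $\tilde I_j$. On $\Sigma$ it equals the limit curve. Near $\Sigma$ it is analytic in $\xi$ and has kinks exactly at $\tilde I_j$. For $(j,k)\in\mathcal V$ it does not depend on $L_k$, so $\dist(\tilde\gamma_j(t_k),L_k)$ has nonzero gradient. Near a point of $\Sigma$ we therefore have
\begin{equation}\label{eq:wall}
\Sigma=\{\xi:\dist(\tilde\gamma_j(t_k),L_k)=r^j_k\}\qquad\text{for every }(j,k)\in\mathcal V.
\end{equation}
All variations below take place in such a neighbourhood.

\emph{Step 2: $\mathcal V$ does not contain $(j,k)$ and $(i,l)$ with $k<l$.} Suppose it does. By \eqref{eq:wall}, $\Sigma$ depends on both $L_k$ and $L_l$, so $l\in\tilde I_j$ and $k\in\tilde I_i$. Rotate $L_l$ about the axis of $\tilde\gamma_j$ at $l$. This changes neither $\tilde\gamma_j$ nor $\tilde\gamma_i$. We stay in $\Sigma$ by the equation for $(j,k)$. The equation for $(i,l)$ and (T4), together with the symmetric argument, show that everywhere on $\Sigma$
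\begin{equation}\label{eq:axes}
\tilde\gamma_i(t_l)\text{ lies on the axis of }\tilde\gamma_j\text{ at }l,\qquad
\tilde\gamma_j(t_k)\text{ lies on the axis of }\tilde\gamma_i\text{ at }k.
\end{equation}
Rotations about the axes of $\tilde\gamma_i$ also preserve $\Sigma$. So we may assume that for consecutive elements $m'<m$ of $\tilde I_i$, the line $L_{m'}$ is not parallel to the force of $\tilde\gamma_i$ at $m$.

Now let only $L_k$ vary, through a small connected neighbourhood in the set of lines at distance $r^j_k$ from $y=\tilde\gamma_j(t_k)$. We stay in $\Sigma$, and $\tilde\gamma_j$ is fixed. The unit vector $e$ from $y$ towards its nearest point on $L_k$ ranges over an open subset of the sphere. By \eqref{eq:axes}, the axis of $\tilde\gamma_i$ at $k$ is $y+\R e$, and with a fixed sign
\begin{equation}\label{eq:sphere}
\tilde\gamma_i(t_k)=y+(r^j_k\pm r^i_k)\,e.
\end{equation}
The point $\tilde\gamma_i(t_l)$ lies on a fixed axis at a fixed distance from $L_l$, so it is fixed. By (T3), $\tilde\gamma_i$ is fixed after $t_l$. As it has no kink at $l$, it is fixed from its last kink before $t_l$ onwards.

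We propagate this backwards. Suppose $\tilde\gamma_i$ is fixed on $[t_m,\infty)$ for some $m\in\tilde I_i$ with $m>k$, and let $m'$ be the preceding element of $\tilde I_i$. The direction of the force at $m$ is fixed, so $\tilde\gamma_i(t_{m'})$ is confined to a fixed line parallel to this force. If $m'>k$, this line meets the boundary of the fixed tube around $L_{m'}$ in at most two points. Then $\tilde\gamma_i$ is fixed on $[t_{m'},\infty)$.

By induction, $\tilde\gamma_i(t_k)$ is confined to a fixed line. In view of \eqref{eq:sphere}, this forces $\tilde\gamma_i(t_k)=y$. By (T3), applied before and after $t_k$, the whole curve $\tilde\gamma_i$ is then fixed. But its axis $y+\R e$ varies, a contradiction.

\emph{Step 3: conclusion.} By Step 2, all elements of $\mathcal V$ have the same second entry $k$. Take two of them, $(j,k)$ and $(i,k)$ with $i\ne j$. Then $\tilde I_j=I_j\setminus\{k\}$ and $\tilde I_i=I_i\setminus\{k\}$. Fix any nearby values of the data other than $L_k$. By \eqref{eq:wall}, all nearby lines at distance $r^j_k$ from $y=\tilde\gamma_j(t_k)$ have distance $r^i_k$ from $y'=\tilde\gamma_i(t_k)$. By (T4), $y'$ lies on the perpendicular from $y$ to each of these lines. Hence $y=y'$ and $r^j_k=r^i_k$. Lemma \ref{lem:ident} shows that the restricted tube systems coincide. So $\Tu_j=\Tu_i$, a contradiction.
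\end{proof}

\section{Uniqueness of reconstructions}\label{sec:unique}
We first prove uniqueness among regular minimizers. We then give conditions under which every minimizer is regular.

\subsection{Regular minimizers}
Call the data $\xi=(t_k,L_k)_{k=1}^K$ \emph{degenerate} if there are pairwise distinct regular polygons $\gamma^1,\ldots,\gamma^n$ and vectors $w\in(0,\infty)^K$, $m\in\R^n$, $\zeta\in\R^n\setminus\{0\}$ such that every $\gamma^j$ satisfies \eqref{eq:EL} and, for all $j$ and $k$,
\begin{equation}\label{eq:deg}
w\cdot\varphi(\gamma^j)=c(\gamma^j),\qquad
\sum_{i=1}^nm_i\varphi_k(\gamma^i)=\frac1{w_k},\qquad
\sum_{i=1}^n\zeta_i\varphi_k(\gamma^i)=0.
\end{equation}

\begin{proposition}[Degenerate data]\label{prop:null}
For every $K$, the degenerate data form a Lebesgue null set.
\end{proposition}
\begin{proof}
Suppose not. Discarding a null set, we work in an open subset of an affine chart $\R^{5K}$ of $\Xi$ on which the lines are pairwise skew and the functions $g(L_k)$ are Nash.

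\emph{Step 1: an analytic family.} Put $r^j_k=\dist(\gamma^j(t_k),L_k)$. There are countably many choices of $n$ and of the sets
\[
I_j=\{k:0<r^j_k<R\},\qquad I_j^0=\{k:r^j_k=0\},\qquad|I_j\cup I^0_j|\ge5.
\]
Fix a choice that occurs on a set which is not null. For $k\in I^0_j$ we impose $\gamma^j(t_k)\in L_k$ and replace $h(r^j_k)$ by $h(0)$. For $k\notin I_j\cup I_j^0$ we replace $h(r^j_k)$ by $0$. In both cases \eqref{eq:EL} becomes $f^j_k=0$.

With these conventions, \eqref{eq:EL} and \eqref{eq:deg} are analytic equations in $\xi,w,m,\zeta$ and the vertices of the polygons. We consider them on the open set where $w>0$, $\zeta\ne0$, the polygons are distinct, and $0<r^j_k<R$ for $k\in I_j$. The solution set is a countable union of analytic manifolds, and its projection to $\xi$ is not null. By Sard's theorem the projection is a submersion at some point of one of these manifolds. So there is a solution that depends analytically on $\xi$ in a ball $U$. We call it the \emph{family}.

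If $I_j$ were empty, $\gamma^j$ would be a single point lying on five skew lines. Hence $I_j\neq\emptyset$. By \eqref{eq:EL} and $h'<0$, the polygon $\gamma^j$ has kinks exactly at $I_j$, with forces pointing towards the lines. So $|I_j|\ge2$, and $\gamma^j$ is the unique optimal curve of the tube system $\Tu_j=(I_j,(r^j_k)_{k\in I_j})$. Moreover,
\begin{equation}\label{eq:factor}
2\beta|f^j_k|=w_k\,g(L_k)\,|h'(r^j_k)|,\qquad k\in I_j.
\end{equation}

\emph{Step 2: independent variables.} Let $\varrho_1,\ldots,\varrho_N$ be the distinct nonconstant functions among the $r^j_k$ with $k\in I_j$. Let $\mathcal C_i$ be the set of pairs $(j,k)$ with $k\in I_j$ and $r^j_k=\varrho_i$ on $U$. We introduce new variables $x,y\in\R^N$, and for $(j,k)\in\mathcal C_i$ we replace the radius $r^j_k$ by $x_i$ and the value $h(r^j_k)$ by $y_i$. Constant radii and their values of $h$ are kept.

The $n\times K$ matrix $(\varphi_k(\gamma^j))$ then becomes a function $\mathsf M$ of the lines and of $y$ only. By Lemma \ref{lem:tube}, the numbers $|f^j_k|$ and the vector $\mathsf c=(\alpha+\beta\En(\gamma_{\Tu_j}))_j$ become functions of $(\xi,x)$ only. Choose $\xi_0\in U$ at which the rank of $\mathsf M$ along the family takes its maximal value $d_0$. All these functions are Nash on a ball $\mathcal B$ around the point
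\[
\big(\xi_0,\varrho(\xi_0),h(\varrho(\xi_0))\big)\in\R^{5K+2N}.
\]

By the first two equations in \eqref{eq:deg}, $w$ is the unique maximizer of $\sum_k\log w_k$ subject to $\mathsf Mw=\mathsf c$. It is thus a semialgebraic function of $(\xi,\varrho,h(\varrho))$. By \eqref{eq:factor}, so is every $h'(\varrho_i)$. By (S1), the $h'(\varrho_i)$ are algebraic over $\R(\xi,\varrho,h(\varrho))$. Proposition \ref{prop:AS} now shows that the $5K+2N$ functions $\xi,\varrho,h(\varrho)$ are algebraically independent. By (S2),
\begin{equation}\label{eq:principle}
\text{a Nash function on $\mathcal B$ that vanishes along the family vanishes on all of $\mathcal B$.}
\end{equation}
For $k\in I^0_j$ this would apply to $\dist(\gamma_{\Tu_j}(t_k),L_k)^2$. That is impossible, as $\gamma_{\Tu_j}$ does not depend on $L_k$ when $x$ is fixed. Hence $I_j^0=\emptyset$ and $|I_j|\ge5$.

\emph{Step 3: linear relations.} Along the family $\mathsf c=\mathsf Mw$, so all minors of order $d_0+1$ of the matrix $(\mathsf M\,|\,\mathsf c)$ vanish. By \eqref{eq:principle} they vanish on $\mathcal B$. Freeze the lines and $y$ at the centre of $\mathcal B$. Then $\mathsf M$ is a fixed matrix of rank $d_0$, and $\mathsf c$ stays in its range when the times and $x$ vary. In the rest of this step, $\zeta$, $w$, $L_k$ and $r^j_k$ denote the values at $\xi_0$. Since $\zeta^T\mathsf M=0$, we obtain
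\[
\sum_j\zeta_j\big(\alpha+\beta\En(\gamma_{\Tu_j})\big)=0\qquad\text{for all nearby times and all nearby $x$.}
\]
Multiplying all times by a common factor divides the energies by that factor. Therefore $\sum_j\zeta_j=0$, and the last equation in \eqref{eq:deg} becomes $\sum_{j:k\in I_j}\zeta_jh(r^j_k)=0$. Differentiating in $x_i$ instead gives $\sum_{(j,k)\in\mathcal C_i}\zeta_j|f^j_k|=0$. By \eqref{eq:factor} this means $\sum_{(j,k)\in\mathcal C_i}\zeta_jw_kg(L_k)=0$. Hence the numbers $s^j_k=\zeta_jw_kg(L_k)h(r^j_k)$, $k\in I_j$, satisfy
\begin{equation}\label{eq:circ}
\sum_{j:k\in I_j}s^j_k=0\quad\text{for every }k,\qquad
\sum_{(j,k)\in\mathcal C_i}s^j_k=0\quad\text{for every }i.
\end{equation}

\emph{Step 4: a multiplicative relation.} Let $\tilde s$ be any integer solution of the linear system \eqref{eq:circ}, and insert \eqref{eq:factor} into the product $\prod_{j,k}|f^j_k|^{\tilde s^j_k}$. The factors $w_kg(L_k)$ and $|h'(\varrho_i)|$ cancel, so the product is constant along the family. By \eqref{eq:principle} it is constant on $\mathcal B$. The system \eqref{eq:circ} has integer coefficients, so its integer solutions span all real solutions. Therefore $\sum_{j,k}s^j_k\log|f^j_k|$ is constant on $\mathcal B$.

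Now freeze $x=\varrho(\xi_0)$ and let $\xi$ vary. The tube systems $\Tu_j$ are pairwise distinct, because their optimal curves at $\xi_0$ are. Drop those with $\zeta_j=0$. At least one remains, and all remaining coefficients $s^j_k$ are nonzero. This contradicts Proposition \ref{prop:forces}.
\end{proof}

\begin{theorem}[Uniqueness of regular reconstructions]\label{thm:main}
Let $G$ be of Bessel type and $\beta,q,\ps,\pd>0$. Almost surely, $J^{E,q}$ has at most one regular minimizer. If there is one, it has the form
\[
\rho_t=\sum_{j=1}^nm_j\delta_{\gamma^j(t)},\qquad
\eta_t=\sum_{j=1}^nm_j\dot\gamma^j(t)\delta_{\gamma^j(t)},\qquad n\le|E|,
\]
with $m_j>0$ and polygons $\gamma^j$ that never meet.
\end{theorem}
\begin{proof}
By Proposition \ref{prop:null}, the data are almost surely not degenerate. Let $Z$ be the set of regular contact paths, and suppose there is a regular minimizer. By Lemma \ref{lem:dual}, the vector $(1/w_k)_k$ lies in the span of the family $(\varphi(\gamma))_{\gamma\in Z}$. If this family were linearly dependent, finitely many paths in $Z$ would satisfy \eqref{eq:EL} and \eqref{eq:deg}. So it is linearly independent. In particular $|Z|\le K$, and the equations $\int\varphi_k\dd\theta=1/w_k$ have at most one solution $\theta$ concentrated on $Z$. The paths do not meet by Lemma \ref{lem:contact}.
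\end{proof}

\subsection{Unconstrained motion}
For $D=\R^3$ there is no boundary, and regularity only requires enough detections.

\begin{theorem}[Uniqueness for unconstrained motion]\label{thm:free}
Let $D=\R^3$. There is a number $K_*$, independent of $\beta$ and of the intensity of the measurement, such that almost surely on the event $|E|\ge K_*$ the functional $J^{E,q}$ has exactly one minimizer, and this minimizer is regular. If $R=\infty$, one can take $K_*=5$.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:dual} and Theorem \ref{thm:main} it suffices to show that all contact paths are regular. For $R=\infty$ and $K\ge5$ every path is regular. Let $R<\infty$. Every $L_k$ meets $\Sc$, so $\Sc+B_{2R}(0)$ contains a cylinder of radius $R$ and length $2R$ around $L_k$. The integral of $\psi_k$ over this cylinder is $2Rg(L_k)$. Hence
\[
\max_x\sum_k\psi_k(x)\ge\frac{2RK\inf g}{\mathcal L^3(\Sc+B_{2R}(0))}.
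\]
For large $K$ this exceeds $4\Lambda\bar\psi$, and Lemma \ref{lem:contact} applies.
\end{proof}

\subsection{Bounded scanning area}
We return to the setting of \cite{MSW}, with $D$ compact and $R<\delta/2$. Let the measurement have intensity $\lambda A\rho^\dagger$, where $\lambda>0$ and the $\rho^\dagger_t$ are probability measures on $D$. Then $|E|$ is Poisson distributed with mean $\alpha\lambda$. Define the backprojection of the expected data by
\[
B(t,x)=\int\psi(x,L_{ab})\dd(A\rho^\dagger_t)(a,b),
\]
where $L_{ab}$ is the line through $a$ and $b$. Fix $\ell>0$ such that $D^\ell=\{x:B_\ell(x)\subset D\}$ is non-empty, and set
\[
B_{\mathrm{in}}=\max_{x\in D}\int_0^TB(t,x)\dd t,\qquad
B_{\mathrm{out}}=\int_0^T\sup_{x\in D\setminus D^\ell}B(t,x)\dd t.
\]

\begin{theorem}[Uniqueness of reconstructions]\label{thm:bounded}
Suppose that
\begin{equation}\label{eq:cond}
\Lambda B_{\mathrm{out}}<\min\{B_{\mathrm{in}},\ \beta\sigma\ell^2/T\}.
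\end{equation}
Then there are $c,C>0$ such that, for all $\lambda>0$ and with probability at least $1-Ce^{-c\lambda}$, the functional $J^{E,q}$ has exactly one minimizer, which has the form given in Theorem \ref{thm:main}. Conversely, with probability at least $c\lambda e^{-\alpha\lambda}$ it has infinitely many minimizers.
\end{theorem}
If $B_{\mathrm{out}}<B_{\mathrm{in}}$, then \eqref{eq:cond} holds for all sufficiently large $q$, since $\sigma\to\infty$ and $\Lambda\to1$.
\begin{proof}
Let $\Pi$ be the projection onto the convex set $D^\ell$, and put $\tilde\psi(x,L)=(\psi(x,L)-\psi(\Pi x,L))_+$. Then $\tilde\psi\le\psi$, and $\tilde\psi$ vanishes for $x\in D^\ell$. Both functions are bounded and uniformly Lipschitz in $x$. By \eqref{eq:bounds}, all contact paths belong to the deterministic set $\Gamma=\{\gamma:\beta\En(\gamma)\le\alpha\bar\psi/\sigma\}$, which is compact in the uniform norm.

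Fix $\varepsilon>0$. By Chernoff's bound for Poisson integrals of bounded functions, applied on a finite net of $\Gamma$, the following holds with probability at least $1-Ce^{-c\lambda}$. For all $\gamma\in\Gamma$, the three quantities
\[
\frac K\lambda,\qquad\frac1\lambda\sum_k\psi(\gamma(t_k),L_k),\qquad\frac1\lambda\sum_k\tilde\psi(\gamma(t_k),L_k)
\]
differ from their expectations by at most $\varepsilon$. We work on this event. In particular, $\sum_k\psi_k(x_0)\ge\lambda(B_{\mathrm{in}}-\varepsilon)$ for some $x_0\in D$.

Let $\gamma$ be a contact path. If it never enters $D^\ell$, the last inequality in \eqref{eq:bounds} gives $B_{\mathrm{in}}-\varepsilon\le\Lambda(B_{\mathrm{out}}+\varepsilon)$. For small $\varepsilon$ this contradicts \eqref{eq:cond}.

Suppose next that $\gamma$ meets both $D^\ell$ and $\partial D$. Then $|\gamma-\Pi\gamma|$ takes the value $0$ and a value of at least $\ell$. Since $\Pi$ is firmly nonexpansive, $\En(\gamma)-\En(\Pi\gamma)\ge\En(\gamma-\Pi\gamma)\ge\ell^2/T$. Using $c(\Pi\gamma)\ge w\cdot\varphi(\Pi\gamma)$ and \eqref{eq:bounds}, we obtain
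\[
\frac{\beta\ell^2}T\le w\cdot\big(\varphi(\gamma)-\varphi(\Pi\gamma)\big)
\le\frac{\alpha\Lambda}{\sigma K}\sum_k\tilde\psi(\gamma(t_k),L_k)
\le\frac{\alpha\Lambda(B_{\mathrm{out}}+\varepsilon)}{\sigma(\alpha-\varepsilon)}.
\]
For small $\varepsilon$ this again contradicts \eqref{eq:cond}.

So all contact paths stay in the interior of $D$. By Lemma \ref{lem:contact} they are regular once $\lambda(B_{\mathrm{in}}-\varepsilon)>4\Lambda\bar\psi$. Smaller $\lambda$ are covered by enlarging $C$. Lemma \ref{lem:dual} and Theorem \ref{thm:main} give the first claim.

For the second claim, since $\ps>0$, with probability at least $c\lambda e^{-\alpha\lambda}$ there is exactly one detection and $L_1$ meets the interior of $D$. Every constant path on $L_1\cap D$ then maximizes $\varphi_1/c$. So a resting particle of mass $1/\alpha$ at any point of this segment is a minimizer.
\end{proof}

Finally we verify \eqref{eq:cond} for cell tracking, the application for which the functional was proposed in \cite{SSW}.

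\begin{corollary}[Small positron range]\label{cor:cells}
Let $G=R^{-3}G_1(\cdot/R)$ for a kernel $G_1$ of Bessel type with range $1$. Suppose that all $\rho^\dagger_t$ are supported in $D^{2\ell}$ and that $\rho^\dagger_t\ge m_0\delta_{\gamma^\dagger(t)}$ for some $m_0>0$ and some path $\gamma^\dagger$. For every $\beta>0$ there is $C_0$ such that \eqref{eq:cond}, and hence the conclusion of Theorem \ref{thm:bounded}, holds whenever $R\le1/C_0$ and $q\ge C_0/R$.
\end{corollary}
\begin{proof}
All implicit constants are independent of $R$, $q$ and $C_0$. Parametrize lines by their direction $v$ and their offset $s\in v^\perp$, and let $\pi_v$ be the orthogonal projection onto $v^\perp$. Since $g\approx1$,
\[
B(t,x)\approx1+\int k_R(x-y)\dd\rho^\dagger_t(y),\qquad
k_R(u)=\int_{S^2}\int_{v^\perp}h(|s|)\,h(|s-\pi_vu|)\dd s\dd v.
\]
The inner integral is $\lesssim R^{-2}$ and vanishes unless $|\pi_vu|<2R$. For $|u|\ge\ell$, the set of such directions has measure $\lesssim R^2$. Hence $B_{\mathrm{out}}\lesssim1$.

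For $|u|\le R/2$ we have $k_R(u)\gtrsim R^{-2}$. Split $\gamma^\dagger$ into $\lesssim1/R$ arcs of length at most $R/2$. One of them lasts for a time $\gtrsim R$, so $B_{\mathrm{in}}\gtrsim1/R$.

Moreover, $\sigma\approx q\ge C_0/R$ and $\Lambda\lesssim1+1/(qR^2)\lesssim1/(C_0R)$. For $C_0\ge1$, the left side of \eqref{eq:cond} is thus $\lesssim1/(C_0R)$, while the right side is $\gtrsim1/R$. It remains to choose $C_0$ large.
\end{proof}

\begin{remark}[Cases that remain open]\label{rem:scope}
The existence theorem of \cite{MSW} covers all smooth compactly supported kernels, all smooth convex scanners and binned data. Our uniqueness results do not. In particular, Proposition \ref{prop:AS} fails for a Gaussian kernel, for which $h'/h$ is algebraic. We also do not decide whether minimizers that touch $\partial D$ are almost surely unique, and this is the only reason for condition \eqref{eq:cond}. Some restriction is unavoidable, as the lower bound in Theorem \ref{thm:bounded} shows that uniqueness fails with positive probability.
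\end{remark}

\end{document}
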